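# THE STABILIZING CAPACITY OF A SWITCHING MECHANISM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much instability state-dependent switching can remove from a diffusion with additive nondegenerate noise, when each switching rate is confined to a compact interval of positive numbers. For Lipschitz drifts with given lower bounds on their divergences, a finite-dimensional minimax constant $\Gamma$ decides the question. If $\Gamma\le0$, no choice of rates is stabilizing. If $\Gamma>0$ and the dimension is at least two, some system with exactly those divergences is positive recurrent. The supremum of $\Gamma$ over all ways of adding redundant copies of the modes is a capacity of Shannon type. We then consider a given jump linear system whose controller observes only the mode. We assume that the modes are controllable, the control is unconstrained, and the rates are saturating functions, not all constant, of linearly independent, observable linear gauges. The system is stabilizable in the pathwise average sense if and only if the information carried by the switches can be made to exceed the volume growth that the same switches generate. The criterion is explicit for simultaneously triangularizable modes, and we evaluate it for a failure prone machine.

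*AMS subject classifications:* 93E15, 93E20, 60J60, 94A40.

*Key words:* Switching diffusions, stabilizability, pathwise average cost, partial observation, Poisson channel.

**1. Introduction.** This paper concerns the limits of stabilization by switching. The state is a pair $(X(t),S(t))\in\mathbb R^d\times\mathcal S$, with $\mathcal S$ finite. The continuous component satisfies

$$dX(t)=b\big(X(t),S(t),u(t)\big)\,dt+\sigma_{S(t)}\,dW(t),\tag{1.1}$$

and the mode $S(t)$ jumps from $i$ to $j$ at a rate $\lambda_{ij}(X(t))$. Ghosh, Arapostathis and Marcus [10] minimized the pathwise cost

$$\limsup_{T\to\infty}\frac1T\int_0^Tc\big(X(t),S(t),u(t)\big)\,dt\tag{1.2}$$

for such systems, assuming that both components are observed and that some policy is stable. They also suggested [10, Remark 4.1] that unstable modes could be assembled into a stable system by a suitable switching mechanism, perhaps with a few redundant modes. We find the exact limits of this idea in three settings. Throughout, the matrices $\sigma_i$ are constant and nonsingular, and each nonzero rate lies in a given compact subinterval of $(0,\infty)$.

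(a) Suppose that the drifts are uncontrolled and Lipschitz, with $\operatorname{div}b(\cdot,i)\ge h_i$. We define a constant $\Gamma$ from $h$ and the rate intervals alone. If $\Gamma\le0$, the process spends a vanishing fraction of time in every compact set, however the rates are chosen. If $\Gamma>0$ and $d\ge2$, one can construct drifts with these divergences, and rates, that make it positive recurrent (Theorems 4.1 and 4.2).

(b) Redundant copies of the modes can raise $\Gamma$. The supremum is a capacity $C$ of Shannon type, and a number of copies polylogarithmic in $1/\varepsilon$ comes within $\varepsilon$ of it (Theorem 4.3).

(c) Suppose that $b(x,i,u)=A_ix+B_iu$ and the rate functions are given, and that the controller sees $S$ but never $X$. Under the controllability, observability and saturation conditions of Assumption 5.1, a stabilizing policy exists if and only if

$$\kappa=\lim_{T\to\infty}\frac1T\sup E\big[\text{information gained by time }T-\text{logarithmic volume growth by time }T\big]>0 .$$

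The precise definition is (5.3). The matrices $A_i$ need not commute, and the case $\kappa=0$ is included (Theorem 5.1).

It is well known that switching can reverse stability [3], [20]. The usual criteria for state-dependent rates require Lyapunov functions or contraction estimates for the modes [7], [24]. Result (a) requires neither. It is a counterpart, for state-dependent switching, of the trace criterion for stabilization by noise [2]. The entropy inequality behind it is a form of the second law for bipartite systems [12]. The comparison of that information flow with a transfer entropy, and the benefit of memory, appear in [11]. Our contribution in (a) and (b) is the exact thresholds and the constructions attaining them.

Result (c) is related to the data-rate theorems of [19], [21], [25], to their version for jump linear systems [18], and to control over a timing channel [1], [15]. Those theorems allow an encoder to be designed, and the plant's rate of expansion does not depend on the channel. Necessary information rates for general fixed sensors are given in [17]. In our problem the channel output *is* the mode of the plant. Each attempt to learn $X$ changes the matrix product that must be stabilized, so the threshold is the value of a control problem and not a comparison of two separate numbers.

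The proof uses several existing ideas: the information function of the Poisson channel [8], [14], probing a fixed quantizer through the control [9], posterior matching [13], [16], [22], confirmation tests [23], Bowen's volume count [4], and zooming [6], [25].

Section 2 gives examples and Section 3 sets up the model. Section 4 proves (a) and (b). Section 5 states (c) and proves necessity, and Section 6 constructs the stabilizing policy. Section 7 concludes. The main estimate needed in Section 6 is proved in the Appendix.

**2. Two Motivating Examples.** Both examples use results from later sections.

Consider first two modes with $\operatorname{div}b(\cdot,i)=h>0$. Each is transient, because a bounded initial density decays like $e^{-ht}$. Let both rates lie in $[\varepsilon,R]$. By symmetry and convexity, $w=0$ is optimal in (4.1) below. Hence, as $\varepsilon\downarrow0$, the threshold for $h$ tends to

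$$R\max_{y>0}\frac{y\log(1/y)}{1+y}=Ry_0,\qquad y_0e^{y_0}=e^{-1},\quad y_0=0.278\ldots$$

Now add one spare copy of each mode, so that the four modes form a cycle. Again $w=0$ is optimal, and the choice $\rho\propto(1,3,9,27)$ shows that the limiting threshold is at least $\frac{13}{40}R\log3=0.357\ldots R$. By Theorem 4.3, no number of copies takes it beyond $R/e=0.367\ldots R$. Thus one spare copy already gives most of the possible gain.

Next consider a failure prone machine with an unobserved misalignment $X(t)\in\mathbb R$:

$$dX=(a_SX+u)\,dt+\sigma\,dW .$$

The machine is up if $S=1$ and down if $S=0$. It is repaired at rate $\mu$. It fails at rate $\lambda^+$ if $X>0$ and at rate $\lambda^-\in(0,\lambda^+)$ otherwise. The operator sees only the failures and repairs. For $m\in[\lambda^-,\lambda^+]$, let $I(m)$ be the gap between $m\log m$ and its chord over this interval. Theorems 5.1 and 5.2 show that the machine can be stabilized if and only if

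$$a_1<\max_{\lambda^-\le m\le\lambda^+}\Big\{I(m)-\frac{a_0m}{\mu}\Big\}.$$

If $a_0\ge-\mu$, the right-hand side tends to $\lambda^+e^{-1-a_0/\mu}$ as $\lambda^-\downarrow0$. Here $m$ is the failure rate that the operator chooses to provoke. Failures reveal $X$, but each one costs $a_0/\mu$ in expected logarithmic growth. The best $m$ therefore differs in general from the most informative one.

**3. The Model.** Let $\mathcal S=\{1,\dots,N\}$, $N\ge2$. A *switching mechanism* consists of a set $E$ of edges $e=(i,j)$, $i\ne j$, making $\mathcal S$ strongly connected, and two positive numbers $\lambda_e^-,\lambda_e^+$ for each edge. In sums over edges, $i$ and $j$ denote the tail and head of $e$. With $f(s)=s\log s$ and $p\in[0,1]$, put

$$q_e(p)=(1-p)\lambda_e^-+p\lambda_e^+,\qquad I_e(p)=(1-p)f(\lambda_e^-)+pf(\lambda_e^+)-f(q_e(p)).$$

The function $I_e$ is concave and vanishes at $0$ and $1$. It is positive in between if $\lambda_e^-\ne\lambda_e^+$. The permitted rate vectors form the box $\Lambda=\prod_eq_e([0,1])$.

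We use a weak formulation on canonical path space, with deterministic initial states. Under a reference measure $Q$, take independently a Wiener process $W$, a seed $U$ consisting of i.i.d. uniform variables, and a chain $S$ with rate $1$ on each edge. Let $N_e$ count the jumps along $e$. Let $\mathfrak F_t$ be generated by $U$ and the past of $S$, and $\mathfrak G_t$ by these and the past of $W$. For a $\mathfrak G$-predictable, $\Lambda$-valued process $\lambda$, the density

$$L_t[\lambda]=\exp\sum_e\Big(\int_0^t\log\lambda_e\,dN_e-\int_0^t(\lambda_e-1)\mathbf 1_{\{S=i\}}\,ds\Big)$$

defines a measure $P$. Under $P$, $W$ is still a Wiener process and $N_e$ has intensity $\lambda_e\mathbf 1_{\{S(t-)=i\}}$. The letter $K$ denotes constants that may change from line to line. We use three facts.

(P1) The integral of a bounded predictable process against $W$, or against a compensated $N_e$, has second moment at most $Kt$ and is $o(t)$ a.s.

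(P2) Let $\bar\lambda$ be the $\mathfrak F$-predictable projection of $\lambda$ under $P$. Then $N_e$ has $\mathfrak F$-intensity $\bar\lambda_e\mathbf 1_{\{S(t-)=i\}}$, and $E_Q[L_t[\lambda]\mid\mathfrak F_t]=L_t[\bar\lambda]$.

(P3) $E_Q|L_T[\lambda]-L_T[\lambda']|\le K_T\big(E_Q\int_0^T|\lambda-\lambda'|\,dt\big)^{1/2}$.

The first two are standard [5]. The third follows from $|L-L'|\le(L+L')|\log L-\log L'|$ and the Cauchy–Schwarz inequality. All three remain true if an independent random variable is added to $\mathfrak G_0$.

**4. Stabilization by Switching Alone.** In this section $dX=b(X,S)\,dt+\sigma_S\,dW$, and $h\in\mathbb R^N$ is fixed.

**Assumption 4.1.** *Each $b(\cdot,i)$ is globally Lipschitz, $\operatorname{div}b(\cdot,i)\ge h_i$ a.e., and $\sigma_i\sigma_i'\ge m_0I$ for some $m_0>0$.*

For $\rho\in(0,\infty)^N$ and $\lambda\in\Lambda$, define a number $F$ and a net flux $J\in\mathbb R^N$ by

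$$F(\rho,\lambda)=\sum_e\rho_i\lambda_e\log\frac{\rho_j}{\rho_i}-\sum_i\rho_ih_i,\qquad w\cdot J(\rho,\lambda)=\sum_e\rho_i\lambda_e(w_j-w_i),\quad w\in\mathbb R^N.$$

Both are homogeneous of degree one in $\rho$. Set

$$\Gamma=\inf_{w\in\mathbb R^N}\ \sup\Big\{F(\rho,\lambda)+w\cdot J(\rho,\lambda):\ \sum_i\rho_i=1,\ \lambda\in\Lambda\Big\}.\tag{4.1}$$

A *balanced mixture* is a random pair $(\rho,\lambda)$ with finitely many values such that $E\sum_i\rho_i=1$ and $EJ=0$.

**Lemma 4.1.** *$\Gamma$ is the supremum of $EF$ over balanced mixtures.*

*Proof.* Clearly $EF\le\Gamma$ for each balanced mixture. Let $\hat F(y)$ be the supremum of $EF$ when the constraint $EJ=0$ is replaced by $EJ=y$. This function is concave and bounded above. By irreducibility it is finite near $0$ in the hyperplane $\sum_i y_i=0$, so it has a supergradient $-w$ at $0$. Then $F+w\cdot J\le\hat F(0)$ whenever $\sum_i\rho_i=1$. $\square$

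**Theorem 4.1.** *Let Assumption 4.1 hold, and let the rates be any predictable $\Lambda$-valued process.*

(i) *If $\Gamma\le0$, then a.s. $\frac1T\int_0^T\mathbf 1_{\{|X(t)|\le R\}}dt\to0$ for every $R$.*

(ii) *If $\Gamma>0$, then a.s. $\liminf_{T\to\infty}\frac1T\int_0^T|X(t)|^2dt\ge m_0d^2/(2\Gamma)$.*

*Proof.* Consider the empirical measures of $(X,S)$, together with the same measures weighted by $\lambda_e(t)$. Their joint vague limit points have the form $\mu_i(dx)$ and $\lambda_e(x)\mu_i(dx)$, with $\lambda(x)\in\Lambda$. Apply Itô's formula and (P1) to a countable dense family of test functions. It follows that, a.s., every limit point satisfies

$$\tfrac12\sigma_i\sigma_i':D^2\mu_i-\operatorname{div}\big(b(\cdot,i)\mu_i\big)+J_i(\mu,\lambda)=0\tag{4.2}$$

in distributions.

Suppose that $\mu\neq0$, and normalize its mass to one. Elliptic bootstrapping gives densities $\rho_i\in W^{2,s}_{\rm loc}$ for all $s<\infty$. They are positive, by the strong maximum principle and irreducibility. Let $\chi_R=\chi(\cdot/R)\uparrow1$ be smooth cutoffs. Since $b$ grows at most linearly, the functions $\frac12\sigma_i\sigma_i':D^2\chi_R+b\cdot\nabla\chi_R$ tend to zero boundedly. Testing (4.2) with $\chi_R$ therefore gives $\int J\,dx=0$.

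Define $\beta$ by $\beta(0)=0$ and $\beta'(s)=\log\big(1+\varepsilon^{-1}\min(s,\varepsilon^{-1})\big)$. Then $\beta(\rho_i)$ is integrable. Test (4.2) with $\chi_R\beta'(\rho_i)$, sum over $i$, and let $R\to\infty$:

$$\sum_i\int\Big[\tfrac12\beta''(\rho_i)|\sigma_i'\nabla\rho_i|^2+\big(\rho_i\beta'(\rho_i)-\beta(\rho_i)\big)\operatorname{div}b(\cdot,i)\Big]=\sum_e\int\rho_i\lambda_e\big(\beta'(\rho_j)-\beta'(\rho_i)\big).$$

As $\varepsilon\downarrow0$, we have $\beta''(s)\uparrow1/s$ and $s\beta'(s)-\beta(s)\uparrow s$. The integrand on the right is at most $\lambda_e\rho_j$ and tends to $\rho_i\lambda_e\log(\rho_j/\rho_i)$. Fatou's lemma and $\int J\,dx=0$ yield

$$\frac{m_0}2\sum_i\int\frac{|\nabla\rho_i|^2}{\rho_i}\le\int F(\rho,\lambda)\,dx\le\Gamma.\tag{4.3}$$

The left side is positive, which proves (i).

If the lower limit in (ii) is a finite number $M$, some limit point has mass one and second moment at most $M$. Then $d=-\sum_i\int x\cdot\nabla\rho_i\le(2M\Gamma/m_0)^{1/2}$ by (4.3). $\square$

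**Theorem 4.2.** *Let $\Gamma>0$ and $d\ge2$. There exist smooth Lipschitz drifts with $\operatorname{div}b(\cdot,i)\equiv h_i$, and a smooth Lipschitz function $\lambda:\mathbb R^d\to\Lambda$, such that the switching diffusion is positive recurrent for all nonsingular $\sigma_1,\dots,\sigma_N$.*

*Proof.* First let $d=2$, with polar coordinates $(r,\vartheta)$. By Lemma 4.1 there is a balanced mixture with $EF>0$. Represent it by step functions of $\vartheta$ and mollify them. The chain with rates $\int\rho_i\lambda_e\,d\vartheta$ then has a nearly uniform stationary vector. Multiplying each $\rho_i$ by the corresponding entry, we obtain smooth functions $\rho(\vartheta)>0$ and $\lambda(\vartheta)\in\Lambda$ with

$$\int J\,d\vartheta=0,\qquad\int F\,d\vartheta>0 .$$

Choose positive periodic functions $v_i$ with $(v_i\rho_i)'=J_i$. Then $\rho$ is an invariant density for the operator

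$$(\mathcal Lw)_i=v_iw_i'+\sum_j\lambda_{ij}(w_j-w_i).$$

For $r\ge1$, put $b(x,i)=\frac12h_ix+\nabla^\perp\big(\frac12r^2v_i(\vartheta)\big)$ and use the rates $\lambda(\vartheta)$. Inside the unit disc, cut off the stream function and interpolate the rates to a constant. The divergence is $h_i$ everywhere. For $r\ge1$, the flow of $b(\cdot,i)$ is

$$\dot\vartheta=v_i,\qquad \dot r/r=g_i:=\tfrac12(h_i-v_i').$$

Two integrations by parts give $\int\rho_iv_i'=\int J_i\log\rho_i$. Hence $\sum_i\int\rho_ig_i=-\frac12\int F$, and the mean $\bar g$ of $g$ with respect to $\rho$ is negative.

The kernel of $\mathcal L$ consists of the constants. Indeed, at an angle where a solution attains its overall maximum, all components agree by irreducibility, and uniqueness for ordinary differential equations applies. By the Fredholm alternative, $\mathcal Lw=\bar g-g$ has a smooth periodic solution. For $r\geq 1$, let $V=r^\alpha e^{\alpha w_i(\vartheta)}$, and extend it smoothly as a positive function. The generator of the switching diffusion sends $V$ to

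$$\big(\alpha\bar g+O(\alpha^2)+O(r^{-2})\big)V .$$

For small $\alpha>0$ this is at most $K-cV$, with $c>0$. The mean hitting time of a large ball is therefore locally bounded, which implies positive recurrence [10, Theorem 4.3].

If $d>2$, carry out the planar construction with $h_i+(d-2)\varepsilon$, for small $\varepsilon>0$. Give the remaining coordinates $y$ the drift $-\varepsilon y$, and use $V+|y|^2$. $\square$

A *redundant version* of the mechanism is a finite, strongly connected mechanism whose modes are copies of the original ones. Each copy of $i$ has the same $h_i$. For each $e=(i,j)$ it has exactly one edge to a copy of $j$, with the same numbers $\lambda_e^\pm$, and it has no other outgoing edges. Define

$$C=\max_{p\in[0,1]^E}\Big\{\sum_e\pi_iI_e(p_e)-\sum_i\pi_ih_i\Big\},\tag{4.4}$$

where $\pi$ is the stationary law of the chain with rates $q_e(p_e)$.

**Theorem 4.3.** *Every redundant version has $\Gamma\le C$. There are $K,c>0$, depending on the mechanism and on $h$, such that for each $M\ge1$ some redundant version with at most $N(2M+1)^{|E|}$ modes has $\Gamma\ge C-Ke^{-cM}$.*

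*Proof.* Take a balanced mixture for a redundant version. Put $\pi_i=E\rho_i$, and choose $p_e$ with $\pi_iq_e(p_e)=E[\rho_i\lambda_e]$. Apply the log-sum inequality to $E[\rho_i\lambda_e\log(\rho_j/(\rho_i\lambda_e))]$, and bound $f(\lambda_e)$ by its chord. This gives

$$E\Big[\rho_i\lambda_e\log\frac{\rho_j}{\rho_i}\Big]\le\pi_iI_e(p_e)+\pi_iq_e(p_e)\log\frac{\pi_j}{\pi_i}.$$

The last terms sum to zero by balance. Merging the copies of each mode preserves balance and, by concavity, does not decrease $\sum_e\pi_iI_e(p_e)$. Hence $EF\le C$.

For the lower bound, let $p$ attain (4.4) and put $m_e=q_e(p_e)$. We may assume $\lambda_e^-\le\lambda_e^+$. On $\mathcal S\times(\mathbb Z_{2M+1})^E$, let the edge $e$ lead from $(i,n)$ to $(j,n+\mathbf 1_e)$. The copies thus count the uses of each edge.

If $\lambda_e^-<m_e<\lambda_e^+$, set $\ell_e(k)=\lambda_e^+$ for $k<0$ and $\ell_e(k)=\lambda_e^-$ for $k\ge0$. Let $g_e$ be the probability on $\mathbb Z$ with $g_e(k+1)/g_e(k)=\ell_e(k)/m_e$. It has geometric tails, and

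$$\sum_kg_e(k)\ell_e(k)=m_e,\qquad\sum_kg_e(k)\ell_e(k)\log\frac{g_e(k+1)}{g_e(k)}=I_e(p_e).\tag{4.5}$$

Restrict $g_e$ to $\{-M,\dots,M\}=\mathbb Z_{2M+1}$ and renormalize. Both sums change by $O(e^{-cM})$. For all other edges take $g_e$ uniform and $\ell_e\equiv m_e$, so that (4.5) holds exactly. Let $\pi$ be stationary for the resulting mean rates.

With $s$ uniform on $(\mathbb Z_{2M+1})^E$, use the weights $\rho(i,n)=\pi_i\prod_eg_e(n_e-s_e)$ and the rates $\ell_e(n_e-s_e)$. The mean flux along a copy of an edge does not depend on $n$, so this mixture is balanced. By (4.5), $EF\ge C-Ke^{-cM}$.

Every edge of the enlarged graph lies on a cycle, so its components are redundant versions. The mixture is balanced on each component. After normalization, its value on some component is at least $EF$. $\square$

**5. Feedback from the Mode.** We now consider a given system

$$dX=(A_SX+B_Su)\,dt+\sigma_S\,dW.\tag{5.1}$$

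The following hypotheses hold for the rest of the paper.

**Assumption 5.1.**

(i) *Each pair $(A_i,B_i)$ is controllable, each $\sigma_i$ is nonsingular, and $u$ is unconstrained.*

(ii) *For each mode $i$ there are linearly independent unit vectors $c_{i1},\dots,c_{im}$, called gauges, such that every pair $(A_i,c_{ik}')$ is observable. There are Borel functions $\varphi_{ik}:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Each edge $e=(i,j)$ has an index $k=k(e)$, and its rate is $q_e\big(\varphi_{ik}(c_{ik}\cdot x)\big)$.*

(iii) *$\lambda_e^+\ne\lambda_e^-$ for at least one edge.*

Threshold and logistic rates are both covered. A policy $u$ is *admissible* if it is $\mathfrak F$-progressive and locally integrable. A path of $X$ is *stable* if

$$\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\mathbf 1_{\{|X(t)|>R\}}\,dt=0 .$$

Let $\Phi(t,s)$ be the transition matrix of $\dot x=A_{S(t)}x$, and write $\Phi(t)=\Phi(t,0)$. Fix an integer $a\ge1$ with $\|A_i\|\le a$ for all $i$. For a matrix $M$ with singular values $s_k$, put

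$$\omega(M)=\prod_k\max(1,s_k)=\max_{0\le j\le d}\|\wedge^jM\| .$$

This function is submultiplicative.

For $p\in[0,1]^m$, write $q_e(p)=q_e(p_{k(e)})$, and let $I_i(p)$ be the sum of $I_e(p_{k(e)})$ over the edges leaving $i$. A *probing rule* is an $\mathfrak F$-predictable, $[0,1]^m$-valued process $p$. Let $L[p]$ and $P^p$ be the density and the measure given by the rates $q_e(p(t))$. Define

$$G(s,t)=\int_s^tI_{S(r)}(p(r))\,dr-\log\omega(\Phi(t,s)),\qquad G(t)=G(0,t),\tag{5.2}$$

$$v_i(T)=\sup_pE_i^p\,G(T),\qquad\kappa=\lim_{T\to\infty}\frac{v_i(T)}T.\tag{5.3}$$

Lemma 5.1 shows that the limit exists and does not depend on the initial mode $i$.

**Theorem 5.1.** *Under Assumption 5.1, the following are equivalent for each initial state.*

(i) *$\kappa>0$.*

(ii) *There exist $\alpha>0$, $M<\infty$ and an admissible policy such that*
$$\limsup_{T\to\infty}\frac1T\int_0^T\big(|X(t)|+|u(t)|\big)^\alpha dt\le M\quad\text{a.s.}$$

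(iii) *Under some admissible policy, $X$ is stable with positive probability.*

*If $\kappa<0$, then $\limsup_{t\to\infty}t^{-1}\log|X(t)|\ge|\kappa|/(d+1)$ a.s. under every admissible policy.*

In particular, suppose that $c\ge0$ tends to infinity with $|x|$, uniformly in its other arguments. If $\kappa\le0$, then (1.2) is a.s. infinite under every admissible policy.

The implication (ii)$\Rightarrow$(iii) is clear. We prove (iii)$\Rightarrow$(i) here and (i)$\Rightarrow$(ii) in Section 6. Let $\kappa(\gamma)$ denote (5.3) for the matrices $A_i+\gamma I$.

**Lemma 5.1.** (i) *The limit (5.3) exists and is independent of $i$.*

(ii) *For every rule $p$, $\liminf_{t\to\infty}G(t)/t\le\kappa$, $P^p$-a.s.*

(iii) *If $\kappa(\gamma)\ge0$ for some $\gamma>0$, then $\kappa>0$.*

*Proof.* (i) The function $G$ is uniformly Lipschitz, and $G(t)\ge G(s)+G(s,t)$. Concatenating rules shows that $\min_iv_i$ is superadditive. Starting from $i$, we may wait for the hitting time $\tau$ of $j$ and then follow any rule for $j$. Since $G(T)\ge G(\tau,\tau+T)-K\tau$ and $E\tau\le K$, we get $v_i\ge v_j-K$. The claim follows.

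(ii) Let $Y$ be the lower limit. Since $G(t)\le G(s,t)+Ks$, Fatou's lemma gives
$$E[Y\mid\mathfrak F_s]\le\lim_{t\to\infty}v_{S(s)}(t-s)/t=\kappa .$$
Now let $s\to\infty$.

(iii) Follow a nearly optimal rule for the shifted matrices up to time $T$. Then use $p_k\equiv\frac12$ for a time $\gamma T/a$. The second stage yields expected information at least $cT-K$, with $c>0$. Its transition matrix has norm at most $e^{\gamma T}$, so $\omega(\Phi(T+\gamma T/a))\le\omega(e^{\gamma T}\Phi(T))$. Thus $(1+\gamma/a)\kappa\ge\kappa(\gamma)+c$. $\square$

**Lemma 5.2.** *Let $\psi$ be $\mathfrak G$-predictable and $[0,1]^m$-valued. Let $P$ have density $L[\psi]$, and let $p$ be the $\mathfrak F$-predictable projection of $\psi$ under $P$. Then $(U,S)$ has the same law under $P$ and $P^p$, and*

$$\log\frac{L_t[\psi]}{L_t[p]}=\int_0^t\big(I_S(p)-I_S(\psi)\big)\,ds+M(t).$$

*Here $M$ is the difference of a $\mathfrak G$-martingale and an $\mathfrak F$-martingale, both of the type in (P1).*

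*Proof.* The first claim follows from (P2), since $q_e$ is affine. Let $s_e$ be the slope of the chord of $f$ between $\lambda_e^-$ and $\lambda_e^+$, or $0$ if these coincide. For a process $y$, set

$$M^y=\sum_e\int\big(\log q_e(y)+1-s_e\big)\big(dN_e-q_e(y)\mathbf 1_{\{S=i\}}ds\big).$$

Expanding shows that the identity holds with $M=M^\psi-M^p$. $\square$

*Proof of necessity in Theorem 5.1.* Fix an admissible policy. Let $\psi_k(t)=\varphi_{ik}(c_{ik}\cdot X(t))$ with $i=S(t-)$, and let $p$ be as in Lemma 5.2. Write

$$\langle x\rangle=(1+|x|^2)^{1/2},\qquad O(t)=\int_1^t\langle X(s)\rangle^{-3}ds .$$

Fix a coordinate subspace $\mathcal V$ of dimension $j\ge1$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t=\Phi(t,1)\mathcal V$. Let $D_{\mathcal V}(t)$ be the Jacobian of $\Phi(t,1):\mathcal V\to\mathcal V_t$. The bounded field $g_t(x)=\Pi_tx/\langle x\rangle$ takes values in $\mathcal V_t$, and its divergence along $\mathcal V_t$ is

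$$j\langle x\rangle^{-1}-|\Pi_tx|^2\langle x\rangle^{-3}\ge\langle x\rangle^{-3}.$$

For $\beta\ge0$, let $\mathcal E_t$ be the stochastic exponential of $\beta\int_1^t\sigma_S^{-1}g_s(X)\cdot dW$. Put $d\tilde P=L_t[p]\,\mathcal E_t\,dQ$ on $\mathfrak G_t$. Under $\tilde P$, condition on $\mathfrak F_t$. Then $X(1)$ is Gaussian with covariance at least $cI$. On $[1,t]$, $X$ solves (5.1) with the extra drift $\beta g_s(X)$, driven by a Wiener process independent of $X(1)$.

Freeze this Wiener process as well. The solution map sends each translate of $\mathcal V$ injectively into a translate of $\mathcal V_t$. By Liouville's formula, its Jacobian there is at least $D_{\mathcal V}(t)e^{\beta O(t)}$. The conditional densities of $X(1)$ on the translates of $\mathcal V$ are uniformly bounded. A change of variables therefore gives

$$E_P\Big[\frac{L_t[p]\,\mathcal E_t}{L_t[\psi]}\cdot\frac{D_{\mathcal V}(t)e^{\beta O(t)}}{\langle X(t)\rangle^{d+1}}\Big]=\tilde E\Big[\frac{D_{\mathcal V}(t)e^{\beta O(t)}}{\langle X(t)\rangle^{d+1}}\Big]\le K .$$

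Integrate against $t^{-2}dt$. Almost surely, the expression in the first bracket is at most $t^2$ outside a set of times of finite measure.

Let $\omega_1(M)=\max_{j\ge1}\|\wedge^jM\|$. Then $\omega_1(\Phi(t))\le K\max_{\mathcal V}D_{\mathcal V}(t)$. By Lemma 5.2 and (P1), a.s. for each rational $\beta\ge0$,

$$G_1(t):=\int_0^tI_S(p)\,ds-\log\omega_1(\Phi(t))\ \ge\ \beta O(t)-K\beta^2t-(d+1)\log\langle X(t)\rangle-o(t)\tag{5.4}$$

outside a set of times of finite measure.

On a stable path, $\liminf O(t)/t>0$. For a small rational $\beta$, the first two terms on the right of (5.4) then sum to at least $ct$ for large $t$, with $c>0$. Given $\varepsilon>0$, there is an $R$ such that every late interval $[(1-\varepsilon)t,t]$ contains a nonexceptional time at which $|X|\le R$. Since $G_1$ is Lipschitz, $\liminf G_1(t)/t\ge c$.

Now $\omega(e^{\gamma t}M)\le\max\{1,e^{d\gamma t}\omega_1(M)\}$. Hence, for rational $\gamma\in(0,c/d)$, the functional (5.2) for the matrices $A_i+\gamma I$ is eventually nonnegative. Under (iii), this happens with positive probability for some fixed $\gamma$. Lemma 5.1(ii) gives $\kappa(\gamma)\ge0$, and Lemma 5.1(iii) gives $\kappa>0$.

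Finally, suppose that $\kappa<0$. Whenever $G(t)<0$ we have $G(t)=G_1(t)$. So the last assertion follows from Lemma 5.1(ii), the Lipschitz property of $G_1$, and (5.4) with $\beta=0$. $\square$

**Theorem 5.2.** *Suppose that the $A_i$ are simultaneously triangularizable over $\mathbb C$, with diagonal entries $a_{i1},\dots,a_{id}$. Then*

$$\kappa=\max_{p_1,\dots,p_N\in[0,1]^m}\Big\{\sum_i\pi_iI_i(p_i)-\Theta(\pi)\Big\},\qquad\Theta(\pi)=\sum_{k=1}^d\Big(\sum_i\pi_i\operatorname{Re}a_{ik}\Big)^+,$$

*where $\pi$ is stationary for the rates $q_e(p_i)$. If instead $A_i+A_i'\ge0$ for all $i$, the formula holds with $\Theta(\pi)=\sum_i\pi_i\operatorname{tr}A_i$.*

*Proof.* Let $\hat\pi_T$ be the empirical law of $S$ on $[0,T]$. In the second case, $\omega(\Phi(T))=\det\Phi(T)=e^{T\Theta(\hat\pi_T)}$. In the first case, $\omega(\Phi(T))\ge e^{T\Theta(\hat\pi_T)}$, because a norm dominates the spectral radius.

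Given a rule, let $\pi=E\hat\pi_T$, and let $p_i$ be the mean of $p(t)$ over time and paths, conditional on $S(t)=i$. Jensen's inequality gives $EG(T)/T\le\sum_i\pi_iI_i(p_i)-\Theta(\pi)$. The fluxes $\pi_iq_e(p_i)$ balance up to $1/T$. Passing to a limit point proves the upper bound.

For the lower bound, use $p(t)=p_{S(t-)}$ and the ergodic theorem. This settles the second case. In the first, fix $s$. A diagonal change of the triangularizing basis makes $\Phi(s)$ arbitrarily close to its diagonal part, uniformly over mode paths. It changes $\omega$ by at most a constant factor. Submultiplicativity then gives $\limsup_TT^{-1}E\log\omega(\Phi(T))\le E_\pi\Theta(\hat\pi_s)$. Let $s\to\infty$. $\square$

*Remark 5.1.* In the second case, suppose that the edges leaving each mode have distinct gauges. Then $\kappa$ equals the constant $C$ in (4.4), with $h_i=\operatorname{tr}A_i$. Feedback from the mode thus has the same threshold as unlimited redundancy.

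**6. Existence of a Stabilizing Policy.** When the uncertainty about $X$ is large, the noise is negligible and each $\varphi_{ik}$ acts as a threshold. The control can move the state relative to that threshold. This suggests the following idealized experiment.

A *threshold process* is a bounded, predictable, $\mathbb R^m$-valued functional $\theta$ of the path of $S$ alone. For $z\in\mathbb R^d$, put

$$\chi_k^z(t)=\mathbf 1\big\{c_{S(t-),k}\cdot\Phi(t)z>\theta_k(t)\big\},$$

and let $P_z$ have density $L[\chi^z]$. Let $\mathbb B$ be the closed unit ball. The next result is proved in the Appendix.

**Theorem 6.1 (Localization).** *Let $\kappa>0$. There is a $\gamma\in(0,1]$ such that, for every $\varepsilon>0$, the following holds for arbitrarily large integers $T$. For each initial mode there are a threshold process, a stopping time $\tau\in\{1,\dots,T\}$ of $S$, and an event $\mathcal A$ and a point $\hat z\in\mathbb B$ determined by the path of $S$ up to $\tau$, with*

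$$P_z\big(\mathcal A,\ |\Phi(\tau)(z-\hat z)|>e^{-2\gamma T}\big)\le\varepsilon\quad\text{for all }z\in\mathbb R^d,\tag{6.1}$$

$$\frac1{|\mathbb B|}\int_{\mathbb B}P_z(\mathcal A^c)\,dz\le\varepsilon.\tag{6.2}$$

We call $\mathcal A$ *acceptance*, and the event in (6.1) *false acceptance*.

*Proof of sufficiency in Theorem 5.1.* Let $K_0=\exp\big(a+2+(a+3)^2\big)$. Choose $\varepsilon$ with $K_0(2^d+5)\varepsilon\le\frac12(1-e^{-\gamma})$. Take $T$ from Theorem 6.1 with $T\ge a+3$ and $e^{\gamma T}\ge4$. A mesh $\Delta$ and a minimal scale $\ell_0$ are chosen in Step 2.

*Step 1: the policy.* The policy runs in cycles, and we reset the clock at the start of each one. It stores a scale $\ell\ge\ell_0$ and an estimate $\hat X$, initially $\ell_0$ and $0$. Within a cycle, $d\hat X=(A_S\hat X+B_Su)\,dt$. The error $Y=X-\hat X$ therefore satisfies

$$Y(t)=\Phi(t)Y(0)+\Xi(t),$$

where $\Xi$ is the contribution of the noise. Its supremum $\Xi^*$ over the cycle has conditional second moment at most $K_T$.

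At the start of the cycle, draw $\xi$ uniformly from $\frac12\mathbb B$, and put $z=Y(0)/\ell+\xi$. Let $H_i$ be the matrix with rows $c_{ik}'$, and let $H_i^\dagger$ be a right inverse. The process

$$y(t)=\Phi(t)\xi-H_{S(t-)}^\dagger\theta(t)$$

is bounded and known to the controller. For almost every $t$,

$$\ell^{-1}H_SX=H_S\Phi z-\theta+H_S\big(\hat X/\ell-y+\Xi/\ell\big).\tag{6.3}$$

Divide time into slots of length $\Delta$, where $1/\Delta$ is an integer. Let $\bar y$ be the average of $y$ over the preceding slot, with $\bar y=0$ in the first slot. Each slot begins with a burst of duration $\Delta^2$. During the burst, apply the minimum-energy control that takes $\hat X$ to $\ell\bar y$ if the mode does not change. Use $u=0$ for the rest of the slot.

The cycle ends at $\tau$. On acceptance, add $\ell\Phi(\tau)(\hat z-\xi)$ to $\hat X$, and set $\ell'=\max(\ell_0,e^{-\gamma T}\ell)$. Otherwise leave $\hat X$ unchanged, and set $\ell'=e^{(a+2)T}\ell$. In this proof, primes denote values at the start of the next cycle.

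*Step 2: comparison with the idealized experiment.* For this comparison, continue the slot controls up to $T$. This does not affect events determined by time $\tau$. All estimates are conditional on the past, and uniform in $Y(0)$, $\hat X(0)$ and $\ell\ge\ell_0$.

A given burst contains a jump with probability $O(\Delta^2)$. If it does not, then $|\hat X/\ell-\bar y|\le K_T\Delta$ for the rest of that slot. Also $\bar y\to y$ in $L^1(dt\times Q)$ as $\Delta\to0$. So the last term of (6.3) tends to zero in $dt\times Q$-measure as $\Delta\to0$ and $\ell_0\to\infty$.

Under $Q$, $\xi$ is independent of $(S,\theta)$. Hence each coordinate of $H_S\Phi z-\theta$ lies in $[-\eta,\eta]$ with probability at most $K_T\eta$. The limits of the $\varphi_{ik}$ now give

$$E_Q\int_0^T\big|\varphi_{S,k}(c_{S,k}\cdot X)-\chi^z_k\big|\,dt\to0 .$$

By (P3), we can fix $\Delta$ and $\ell_0$ so that the true and idealized laws of $(\xi,S)$ differ by at most $\varepsilon$ on every event. We also arrange that a burst contains a jump with probability at most $\frac14$, and that $E\Xi^*\le\varepsilon e^{-2\gamma T}\ell_0$.

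Call the cycle *good* if all of the following hold:

- $\Xi^*\le e^{-2\gamma T}\ell$;
- there is no false acceptance;
- if $|Y(0)|\le\ell/2$, there is acceptance.

When $|Y(0)|\le\ell/2$, the variable $z$ lies in $\mathbb B$ and has density at most $2^d/|\mathbb B|$. By (6.1) and (6.2), a cycle is good with conditional probability at least $1-(2^d+4)\varepsilon$.

*Step 3: a drift inequality.* At the start of a cycle, let $\nu$ be the least nonnegative integer with $|Y|\le\frac12\ell e^{\nu T}$. Put

$$V=T^{-1}\log(\ell/\ell_0)+(a+3)\nu .$$

In a good cycle with acceptance,
$$|Y'|=|\ell\Phi(\tau)(z-\hat z)+\Xi(\tau)|\le2e^{-2\gamma T}\ell\le\ell'/2 .$$
So $\nu'=0$ and $V'\le(V-\gamma)^+$.

In a good cycle without acceptance, $\nu\ge1$ and $|Y'|\le\frac32\ell e^{(\nu+a)T}\le\frac12\ell'e^{(\nu-1)T}$. So $V'\le V-1$.

In every cycle,
$$|Y'|\le e^{aT}\big(|Y|+\tfrac32\ell\big)+\Xi^*\le\tfrac12\ell'e^{(\nu+a+2)T}(1+\Xi^*/\ell_0),$$
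which gives $e^{V'}\le K_0e^V(1+\Xi^*/\ell_0)$. By the choice of $\varepsilon$,

$$E[e^{V'}\mid\text{past}]\le\tfrac12(1+e^{-\gamma})e^V+1.\tag{6.4}$$

*Step 4: the pathwise bound.* A cycle has boundedly many slots, and each burst is linear in $(\hat X,\ell\bar y)$. So $|\hat X|+|u|\le K_1(\ell+|\hat X(0)|)$ throughout the cycle, including the final update. If the first burst contains no jump, it takes $\hat X$ to $0$, and then $|\hat X'|\le K_1\ell$.

Choose $\alpha>0$ with $2\alpha\le1/T$ and $K_1^{2\alpha}\le2$. Then

$$E\big[|\hat X'|^{2\alpha}\mid\text{past}\big]\le\tfrac12|\hat X|^{2\alpha}+2\ell_0^{2\alpha}e^V .$$

Combine this with (6.4). For small $\delta>0$, the function $\Psi=e^V+\delta|\hat X|^{2\alpha}$ satisfies $E[\Psi'\mid\text{past}]\le\beta\Psi+1$, with $\beta<1$.

Let $\Psi_n$ be its value at the start of cycle $n$. The variables $\Psi_n^{1/2}$ are bounded in $L^2$, and $E[\Psi_{n+1}^{1/2}\mid\text{past}]\le\beta^{1/2}\Psi_n^{1/2}+1$. The strong law for martingales gives

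$$\limsup_{n\to\infty}\frac1n\sum_{k\le n}\Psi_k^{1/2}\le\frac1{1-\beta^{1/2}}\quad\text{a.s.}$$

It also bounds the limiting averages of $(\Xi_k^*)^\alpha$ by a constant. Since $\ell+|Y|\le2\ell_0e^{TV}$ at the start of a cycle, we have $(|X|+|u|)^\alpha\le K\big(\Psi_k^{1/2}+(\Xi_k^*)^\alpha\big)$ during cycle $k$. Each cycle lasts between $1$ and $T$, so (ii) follows. $\square$

*Remark 6.1.* By Fubini's theorem, the bound in (ii) holds for almost every fixed value of the seed. For each initial state, the policy can therefore be taken nonrandomized.

**7. Conclusions.** With bounded rates, switching can absorb only a limited amount of volume growth. For Lipschitz modes in dimension at least two, the limit is decided by $\Gamma$, and by $C$ when redundant copies are allowed. For jump linear systems satisfying Assumption 5.1, the sign of $\kappa$ decides whether the mode alone suffices for stabilization.

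Some questions remain open. The drifts in Theorem 4.2 are constructed, so $\Gamma>0$ does not imply that given drifts can be stabilized. For general noncommuting matrices we have no finite formula for $\kappa$. The exponent $\alpha$ in Theorem 5.1 may be small, and its best value, a question akin to anytime capacity [21], is not determined. We also do not prove that an optimal policy for (1.2) exists when only the mode is observed.

**Appendix.** We prove Theorem 6.1. The idea is as follows. If information accumulates faster than nearby trajectories separate, then the unknown point must often lie close to a threshold. Observability confines such points to a few small sets, which can be tested.

Let $Z$ be uniform on $\mathbb B$, and let $\mathbf P$ be the joint law under which $S$ has law $P_z$ given $Z=z$. The posterior density of $Z$ at time $t$ is proportional to $l_t(z)=L_t[\chi^z]$.

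**Lemma A.1.** *On any time interval, and after any earlier choice of thresholds, a seedless probing rule $p$ can be matched. That is, there are thresholds with $|\theta_k(t)|\le e^{at}$ for which the predictable projection of $\chi^Z$ is $p$.*

*Proof.* For positive $l\in L^1(\mathbb B)$, let $\chi_k[l]$ be the indicator of the half-space with normal $\Phi(t)'c_{ik}$ that carries the fraction $p_k(t)$ of the mass of $l$. The half-spaces for $l$ and $\tilde l$ are nested. Hence

$$\int\tilde l\,\big|\chi_k[l]-\chi_k[\tilde l]\big|=\Big|\int(\tilde l-l)(\chi_k[l]-p_k)\Big|\le\|l-\tilde l\|_1,$$

so $l\mapsto l\chi_k[l]$ is Lipschitz in $L^1$.

Between jumps we must solve $\dot l=-\sum_e(q_e(\chi[l])-1)\,l$, where the sum is over edges leaving the current mode. Picard iteration for $e^{Kt}l$, with $K$ large, preserves positivity and gives a unique nonanticipative solution. At a jump along $e$, multiply $l$ by $q_e(\chi[l])$. The bound on $\theta_k$ holds because each threshold can be taken in the range of the corresponding linear form on $\mathbb B$. $\square$

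**Lemma A.2.** *There is a constant $K_2$ with the following property. At a stopping time $s$, let a known point $\hat z$, a radius $\rho>0$ and an integer $n\ge1$ be given. There are thresholds on $(s,s+n]$ and a test whose conditional probability of accepting, under $P_z$, is*

(i) *at least $1-K_2/n$ if $|\Phi(s)(z-\hat z)|\le\rho$;*

(ii) *at most $K_2/n$ if $|\Phi(s)(z-\hat z)|\ge K_2e^{2an}\rho$.*

*Proof.* Fix $e=(i,j)$ with $\lambda_e^+\ne\lambda_e^-$, and put $c=c_{i,k(e)}$. By observability and compactness, there are $\delta_0,c_0>0$ such that, for each $v\neq0$, the inequality $|c\cdot e^{A_it}v|>c_0|v|$ holds on some interval of length $2\delta_0$ in $[0,\frac12]$.

Let $\zeta(t)=\pm1$ be a square wave of period $2\delta_0$. Put

$$\theta_k(t)=c_{S(t-),k}\cdot\Phi(t)\hat z-2e^{an}\rho\,\zeta(t),$$

$$D=\frac1{\lambda_e^+-\lambda_e^-}\int_s^{s+n}\zeta\,\big(dN_e-\lambda_e^{\zeta}\mathbf 1_{\{S=i\}}dt\big).$$

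Under $P_z$, $D$ is a martingale increment of variance at most $Kn$, minus the time spent in mode $i$ with $\chi^z_{k(e)}\ne(1+\zeta)/2$. In case (i), this time is zero.

In case (ii), $|\Phi(t)(z-\hat z)|\ge K_2e^{an}\rho$ throughout the test. Take $K_2\ge2/c_0$. In each unit interval, $S$ stays in mode $i$ during the entire second half with conditional probability at least some $c_1>0$. When it does, $\chi^z_{k(e)}$ is constant on an interval of length $2\delta_0$, and so disagrees with the square wave for a time $\delta_0$. Thus $D$ is at most $-c_1\delta_0n$ plus a centered term of variance at most $Kn$.

Accept if $D\ge-c_1\delta_0n/2$. Both claims follow from Chebyshev's inequality, after enlarging $K_2$. $\square$

**Lemma A.3.** *Fix $T_0,n_0$ and $\eta>0$, and let $n_1=\lceil2T_0/\eta\rceil$. There is a constant $K_3$ such that the following holds for every mode path with at most $n_0$ jumps in $[s,s+T_0]$, every $k$, every measurable $\theta_k$, and every $\rho>0$. The points $z\in\mathbb B$ for which*

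$$|c_{S(t),k}\cdot\Phi(t)z-\theta_k(t)|\le\rho\tag{A.1}$$

*holds for more than $\eta$ units of time in $[s,s+T_0]$ are covered by $n_1$ sets of the form*

$$\{z:\ |\Phi(s+T_0)(z-\hat z)|\le K_3\rho\},\qquad\hat z\in\mathbb B\cap\mathbb Q^d.\tag{A.2}$$

*Proof.* For a unit vector $v$, the function $t\mapsto c_{ik}\cdot e^{A_it}v$ is analytic and not identically zero. By compactness, the measure of $\{t\in[0,T_0]:|c_{ik}\cdot e^{A_it}v|\le\epsilon\}$ tends to zero with $\epsilon$, uniformly in $v$.

Call $z$ and $\tilde z$ *separated* if $|\Phi(s+T_0)(z-\tilde z)|>K_3\rho/2$. Their distance then exceeds $e^{-aT_0}K_3\rho/2$ at the start of each of the at most $n_0+1$ sojourns. So, for $K_3$ large, two separated points satisfy (A.1) simultaneously for a time at most $T_0/n_1^2$.

Suppose that $n_1$ points of the set in question were pairwise separated. The union of their time sets would have measure at least $n_1\eta-T_0/2>T_0$, which is impossible. Take a maximal separated family, and move its points slightly to rational ones. $\square$

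*Proof of Theorem 6.1.* Let $C_d=(3\sqrt d)^d$. The image under a matrix $M$ of a cube of side $r$ meets at most $C_d\,\omega(M)$ cubes of the grid of side $r$. Indeed, those cubes lie in a box with sides $(s_k+2)r\sqrt d$.

Since $\kappa>0$, there are an integer $T_0$ and, for each initial mode, a seedless rule with

$$EG(T_0)\ge\log C_d+3.\tag{A.3}$$

Put $\gamma=1/(4dT_0)$. Let $\eta\in(0,1)$ be small. Choose $n_0$ so that more than $n_0$ jumps occur in time $T_0$ with conditional probability at most $\eta$. Take $n_1$ and $K_3$ from Lemma A.3, and put $\delta=\eta/n_1$. For a large integer $n$, set

$$r=e^{-n/d},\quad\rho=\sqrt d\,e^{aT_0}r,\quad n'=\lceil n^{1/2}\rceil,\quad n''=\lceil n^{1/4}\rceil,\quad T=nT_0+n'n''.$$

*The procedure.* Run search blocks of length $T_0$, matching the rules in (A.3) by Lemma A.1. Call a block *heavy* if, at its end, some set (A.2) has posterior mass greater than $\delta$. After a heavy block, test the first such $\hat z$ in a fixed enumeration, using Lemma A.2 with radius $K_3\rho$ and duration $n'$.

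Continue, regardless of the verdicts, until either $n''$ tests or $n$ blocks with their tests are complete. Call this time $\tau^*\le T$, and put $\theta=0$ afterwards. Let $\mathcal A$ be the event that some test accepts. On $\mathcal A$, let $\tau$ be the end of the first accepting test and $\hat z$ its center. Otherwise put $\tau=\tau^*$ and $\hat z=0$.

*False acceptance.* Fix any $z\in\mathbb R^d$. By Lemma A.2(ii), outside an event of $P_z$-probability $n''K_2/n'$, acceptance implies

$$|\Phi(\tau)(z-\hat z)|\le K_2K_3e^{3an'}\rho=e^{-n/d+o(n)}.$$

Since $n''/n'\to0$ and $2\gamma T=n/(2d)+o(n)$, (6.1) holds for large $n$.

*Acceptance.* For large $n$, each test accepts with conditional $\mathbf P$-probability at least $\delta/2$, given the past of $S$. Let $\mathcal F$ be the event that fewer than $n''$ tests are made. Then

$$\mathbf P(\mathcal A^c)\le\mathbf P(\mathcal F)+(1-\delta/2)^{n''}.\tag{A.4}$$

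It remains to bound $\mathbf P(\mathcal F)$. On $\mathcal F$, all $n$ blocks are performed.

Let $\mathcal N\subset[0,\tau^*]$ consist of the test periods and of those times in blocks at which $Z$ satisfies (A.1) for some $k$. Let $R$ be the length of $\mathcal N$ plus the number of jumps in $\mathcal N$, where $S(t-)$ is used in (A.1) at jump times.

Consider a block that is not heavy and has at most $n_0$ jumps. For each $k$, the set in Lemma A.3 has posterior mass at most $n_1\delta=\eta$ at the end of that block. There are at most $n''$ heavy blocks. Hence

$$\mathbf E|\mathcal N|\le n\eta(m+mT_0+T_0)+n''(T_0+n').$$

The set $\mathcal N$ is predictable given $Z$, and the rates are bounded. Therefore

$$\mathbf ER\le K\eta n+o(n),\tag{A.5}$$

with $K$ independent of $\eta$ and $n$.

On $\mathcal F$, let $0=t_1<\dots<t_n$ be the starting times of the blocks. Put $\omega_b=\omega(\Phi(t_b+T_0,t_b))$, and define

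$$\mathcal D=\{v:\ |\Phi(t_b)v|\le r\sqrt d\ \text{ for }1\le b\le n\}.$$

Partition $\mathbb B$ according to the grid cubes of side $r$ that contain the points $\Phi(t_b)z$. The number of nonempty cells is at most

$$(4/r)^d\,C_d^{\,n}\,e^{dan'n''}\prod_b\omega_b .$$

Each cell has a translate inside $\mathcal D$. So this number also bounds $|\mathbb B|/|\mathcal D|$.

If $z\in Z+\mathcal D$, then $\chi^z=\chi^Z$ on $[0,\tau^*]\setminus\mathcal N$. Hence $l_{\tau^*}(z)\ge e^{-KR}l_{\tau^*}(Z)$. With probability $1-o(1)$ we have $|Z|\le1-r\sqrt d$, and then $Z+\mathcal D\subset\mathbb B$.

Let $p$ be the predictable projection of $\chi^Z$. By (P2), $L_{\tau^*}[p]$ is the average of $l_{\tau^*}$ over $\mathbb B$. So on $\mathcal F\cap\{|Z|\le1-r\sqrt d\}$,

$$\log\frac{l_{\tau^*}(Z)}{L_{\tau^*}[p]}\le KR+\log\frac{|\mathbb B|}{|\mathcal D|}\le KR+n+n\log C_d+\sum_b\log\omega_b+o(n).$$

Since $I_S(\chi^Z)=0$, Lemma 5.2 shows that the left side equals $\int_0^{\tau^*}I_S(p)\,dt+M(\tau^*)$, with $\mathbf EM(\tau^*)^2\le Kn$. Dropping the nonnegative contribution of the test periods, we obtain

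$$\sum_bG(t_b,t_b+T_0)\le KR+n(1+\log C_d)-M(\tau^*)+o(n).\tag{A.6}$$

On the other hand, each performed block contributes a bounded term to this sum. By (A.3) and Lemma 5.2, its conditional mean given the past of $S$ is at least $\log C_d+3$. The centered terms form a martingale with variance at most $Kn$. Comparing with (A.6), we find that $KR\ge n$ on $\mathcal F$, apart from an event of probability $o(1)$.

Markov's inequality and (A.5) now give $\mathbf P(\mathcal F)\le K\eta+o(1)$, with $K$ independent of $\eta$. Choose $\eta$ small and then $n$ large. Then (A.4) yields (6.2). $\square$
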